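\documentclass[twoside]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{A short proof of observability for cooperative visual-inertial sensor fusion with constant biases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two agents carry accelerometers and gyroscopes with unknown constant biases, and at least one of them sees the other through a camera. Martinelli showed that the observable state consists of the relative position, velocity and orientation and of the four bias vectors, even when the camera returns only an azimuth. His proof rests on an automatic rank computation for 22 Lie derivatives. We give a proof by hand, in which seven one-line identities express the whole state through Lie derivatives of the azimuth. No rank or determinant has to be computed. The setting is unchanged: the sensors are noise-free and the inertial readings are free inputs. The argument holds at every state where the camera outputs are defined, and it gives global as well as local observability.
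\end{abstract}

\tableofcontents

\section{Introduction}\label{SecIntro}

What two moving agents can learn from their inertial sensors and from looking at each other was determined for unbiased sensors in \cite{MRS17}, and for biased sensors in \cite{Mar18} (see also \cite{MRO20}). The main theorem of \cite{Mar18} says that the relative position, velocity and orientation and all the biases are observable, and that nothing else is. One camera suffices, and it may be a linear camera. The proof applies the rank condition of Hermann and Krener \cite{HK77} through a recursive algorithm and reports 22 Lie derivatives with independent differentials. To check it, one must redo the rank computation for a $22\times22$ Jacobian of derivatives of order up to four.

Later analyses concern neighbouring models. Lai, Guo and Wu \cite{LGW24} keep all the biases but measure the whole relative position. They prove local weak observability, again by selecting a submatrix of full rank. Melis, Bouazza, Berkane and Hamel \cite{MBBH26} allow bearing measurements and give conditions for uniform observability along a trajectory, for unbiased sensors.

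The question addressed here is: \emph{can the state simply be solved for, so that no rank is needed?} It can. The azimuth gives the position, and the position gives the orientation $O$. The gyroscope biases and the accelerometer biases then both appear in a combination of the form $O\beta^2-\beta^1$, and one identity separates the two terms in both cases.

The tools have precedents. Writing a state as a rational function of Lie derivatives is the notion of algebraic observability \cite{Son79,Bar87}. Replacing Lie derivatives by simpler functions before differentiating again is the idea behind the basis functions of \cite{GR13,HKBR14}. The two bias combinations, and the role of relative rotation in resolving them, are discussed in \cite{LGW24}. Our contribution is the explicit elimination, starting from the azimuth alone.

Section \ref{SecSystem} defines the system and section \ref{SecState} states the theorem. Section \ref{SecSolution} proves it, without using any result from the works above. Appendix \ref{AppOrder}, which the proof does not need, recovers the orders of differentiation reported in \cite{Mar18} for the biased system. The closed-form estimator of \cite{Mar18} is a separate contribution and is not discussed.

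\section{The system}\label{SecSystem}

The model is that of \cite{Mar18}. All the sensors of agent $i$ ($i=1,2$) are noise-free and refer to one local frame. The notation is as follows:

\begin{itemize}
\item $e_x,e_y,e_z$ is the standard basis, the index $j$ ranges over $x,y,z$, and $[v]$ is the matrix such that $[v]w=v\times w$;
\item $r^i$, $v^i$ and $Q^i\in SO(3)$ are the position, velocity and orientation of agent $i$ in a global frame;
\item $A^i$ and $\Omega^i$ are the accelerometer and gyroscope readings, whose twelve components form the input $u$;
\item $B_A^i$ and $B_\Omega^i$ are the constant biases, so that the true values are $a^i=A^i+B_A^i$ and $\omega^i=\Omega^i+B_\Omega^i$.
\end{itemize}

\noindent With $g$ the magnitude of gravity, the agents obey
\begin{equation}\label{EqGlobal}
\dot r^i=v^i,\qquad \dot v^i=Q^ia^i-ge_z,\qquad \dot Q^i=Q^i[\omega^i].
\end{equation}
The relative position, velocity and orientation are
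\begin{equation}\label{EqRelative}
R=(Q^1)^T(r^2-r^1),\qquad V=(Q^1)^T(v^2-v^1),\qquad O=(Q^1)^TQ^2 .
\end{equation}
We consider three camera configurations:

\begin{itemize}
\item a linear camera on the first agent, with output $h_u=R_x/R_z$;
\item a monocular camera on the first agent, with outputs $h_u$ and $h_v=R_y/R_z$;
\item a monocular camera on each agent, which adds the same two ratios for the vector $-O^TR$.
\end{itemize}

\section{Observable state and its dynamics}\label{SecState}

\subsection{The dynamics}

Set
\[
X=(R,\;V,\;O,\;B_\Omega^1,\;B_A^1,\;B_\Omega^2,\;B_A^2)\in\mathbb R^6\times SO(3)\times\mathbb R^{12}.
\]
Let $M$ be the open subset of this 21-dimensional manifold on which the outputs are defined. Thus $R_z\neq0$ on $M$, and also $(O^TR)_z\ne0$ if there is a second camera.

Differentiate (\ref{EqRelative}), using (\ref{EqGlobal}) and $(\dot Q^1)^T=-[\omega^1](Q^1)^T$. Gravity cancels, and
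\begin{equation}\label{EqDyn}
\dot R=R\times\omega^1+V,\qquad
\dot V=V\times\omega^1+Oa^2-a^1,\qquad
\dot O=O[\omega^2]-[\omega^1]O .
\end{equation}
These equations involve only $X$ and $u$, and they are affine in $u$. The time derivative of a function of $X$ is therefore given by the operator
\[
\Lie^u=\Lie_0+\sum_{k=1}^{12}u_k\Lie_{u_k},
\]
where $\Lie_0$ is the Lie derivative along the drift and $\Lie_{u_k}$ is the one along the vector field that multiplies the input $u_k$. These thirteen operators annihilate the biases. Their action on the rest of the state is read off from (\ref{EqDyn}):
\begin{equation}\label{EqTable}
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc}
 & R & V & O\\ \hline
\Lie_0 & R\times B_\Omega^1+V & \quad V\times B_\Omega^1+OB_A^2-B_A^1\quad & O[B_\Omega^2]-[B_\Omega^1]O\\
\Lie_{\Omega^1_j} & R\times e_j & V\times e_j & -[e_j]O\\
\Lie_{A^1_j} & 0 & -e_j & 0\\
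\Lie_{\Omega^2_j} & 0 & 0 & O[e_j]\\
\Lie_{A^2_j} & 0 & Oe_j & 0
\end{array}
\end{equation}
A \emph{Lie derivative of order $m\ge 0$} of an output is the result of applying $m$ of these operators to it, one after another.

\subsection{The observable state}

An initial condition is a value of $(r^i,v^i,Q^i,B_A^i,B_\Omega^i)_{i=1,2}$ for which $X\in M$. Fix any duration $T>0$. Two initial conditions are \emph{indistinguishable} if every piecewise constant input on $[0,T]$ gives them the same outputs for as long as both states stay in $M$. A quantity is \emph{observable} if it takes equal values at indistinguishable initial conditions.

\begin{theorem}
In each of the three camera configurations, the observable state is $X$. More precisely:
\begin{enumerate}
\item[(a)] at every point of $M$, the differentials of the Lie derivatives of the outputs have full rank $21$;
\item[(b)] two initial conditions are indistinguishable if and only if they have the same $X$.
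\end{enumerate}
\end{theorem}

Part (b) says that the observable quantities are exactly the functions of $X$. The absolute scale $|R|$ is one of them. The absolute roll and pitch are not, because rotating both agents together leaves $X$ unchanged. As in \cite{Mar18}, the statement concerns all inputs taken together, and a particular motion may reveal less.

In \cite{Mar18} the rotation $O$ is represented by a unit quaternion $q$, and $|q|^2$ is counted as an output, so that full rank is 22. This follows from (a). Indeed, $q\mapsto O$ is a local diffeomorphism on the unit sphere, the dynamics are tangent to the sphere, and the differential of $|q|^2$ supplies the normal direction.

\section{Explicit solution for the state}\label{SecSolution}

Section \ref{SubSolution} states that $X$ can be solved for and deduces the theorem. Section \ref{SubDerivation} derives the formulas.

\subsection{The solution}\label{SubSolution}

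Call a function on $M$ \emph{known} if it is a quotient of two polynomials in the Lie derivatives of $h_u$, with a denominator that vanishes nowhere on $M$. A vector or matrix is known if its entries are. Sums and products of known functions are known, and so is the reciprocal of a known function without zeros. By the product and quotient rules, \emph{each operator in (\ref{EqTable}) takes known functions to known functions.}

\begin{proposition}
The state $X$ is known.
\end{proposition}

\begin{proof}[Proof of the theorem]
The function $h_u$ is an output in all three configurations. By the proposition and the chain rule, the differential of each entry of $X$ is, at every point, a linear combination of differentials of Lie derivatives of $h_u$. This proves (a).

If two initial conditions have the same $X$, then (\ref{EqDyn}) gives them the same $X(t)$ under any input, and hence the same outputs.

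For the converse we use the classical switching argument of \cite{HK77}. Apply constant inputs $u^{(1)},\dots,u^{(m)}$ in turn, for short times $t_1,\dots,t_m\geq0$. Differentiating the final value of $h_u$ once in each of $t_1,\dots,t_m$, at zero, gives $\Lie^{u^{(1)}}\cdots\Lie^{u^{(m)}}h_u$ at the initial state. These numbers therefore agree for indistinguishable initial conditions. Each operator in (\ref{EqTable}) is a linear combination of operators $\Lie^u$, so all the Lie derivatives of $h_u$ agree. By the proposition, the two values of $X$ agree.
\end{proof}

\subsection{Analytic derivation}\label{SubDerivation}

We prove the proposition by finding the components of $X$ one after another, using (\ref{EqTable}).

\paragraph{Position.}
The operator $\Lie_{\Omega^1_z}$ sends $R$ to $(R_y,-R_x,0)^T$. The operator $\Lie_{A^1_x}$ is $-\partial/\partial V_x$, and $V_x$ enters $\Lie_0h_u$ only through the term $V_x/R_z$. Hence
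\begin{equation}\label{EqPos}
\Lie_{\Omega^1_z}h_u=\frac{R_y}{R_z},\qquad\qquad
\Lie_{A^1_x}\Lie_0h_u=-\frac1{R_z}.
\end{equation}
So $R_z$, $R_y$ and $R_x=h_uR_z$ are known.

\paragraph{Orientation.}
Since $\Lie_0R=R\times B_\Omega^1+V$, we have
\begin{equation}\label{EqOri}
\Lie_{A^2_j}\Lie_0R=Oe_j .
\end{equation}
So the three columns of $O$ are known.

\paragraph{Separating two biases.}
Let $\beta^1,\beta^2$ be two of the bias vectors. \emph{If $w=O\beta^2-\beta^1$ is known, then so are $\beta^1$ and $\beta^2$.} Indeed, $\Lie_{\Omega^1_j}w=-e_j\times O\beta^2$, and $\sum_je_j\times(e_j\times v)=-2v$ for every vector $v$. Thus
\begin{equation}\label{EqSep}
O\beta^2=\frac12\sum_j e_j\times\Lie_{\Omega^1_j}w .
\end{equation}
Multiplying by $O^T$ gives $\beta^2$, and subtracting $w$ gives $\beta^1$.

\paragraph{Gyroscope biases.}
A rotation satisfies $O[v]O^T=[Ov]$, so
\begin{equation}\label{EqGyro}
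(\Lie_0O)\,O^T=[\,OB_\Omega^2-B_\Omega^1\,].
\end{equation}
The left side is known. By separation, $B_\Omega^1$ and $B_\Omega^2$ are known.

\paragraph{Velocity and accelerometer biases.}
The first row of (\ref{EqTable}) gives
\begin{equation}\label{EqVel}
\Lie_0R-R\times B_\Omega^1=V,\qquad\qquad
\Lie_0V-V\times B_\Omega^1=OB_A^2-B_A^1 .
\end{equation}
The first identity shows that $V$ is known. The second, by separation, shows that $B_A^1$ and $B_A^2$ are known. This completes the proof. \qed

\medskip
The unbiased case is included. The set where all biases vanish is invariant under the dynamics, and (\ref{EqPos}), (\ref{EqOri}) and $\Lie_0R=V$ hold on it. The argument of section \ref{SubSolution} then shows that the observable state is $(R,V,O)$.

\section{Conclusion}

The observability theorem of \cite{Mar18} follows from the seven identities (\ref{EqPos})--(\ref{EqVel}). They use only the azimuth, so they cover the three camera configurations at once. The only division is by $1/R_z$, which never vanishes. For this reason no state of $M$ is exceptional, and the state is determined globally. The formulas involve repeated differentiation and are not intended as an estimator for noisy data.

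\appendix

\section{Order of the Lie derivatives}\label{AppOrder}

The formulas of section \ref{SubDerivation} use Lie derivatives of order up to eight. The computation in \cite{Mar18} reaches full rank at order three with a monocular camera, and at order four with a linear camera. These bounds are not part of the theorem, but they too can be proved by hand, at every point of $M$.

Define $\K_m$ like the class of known functions, using the Lie derivatives of $h_u$ and $h_v$ of order at most $m$. We show that $X\in\K_3$, which gives the first bound. The second follows because $h_v=\Lie_{\Omega_z^1}h_u$. We use the following fact: if a linear system has data in $\K_m$ and full column rank everywhere, then its solution is in $\K_m$. This is Cramer's rule for the normal equations.

The gradients of $h_u$ and $h_v$ with respect to $R$ are
\[
n_u=(1,0,-h_u)^T/R_z,\qquad n_v=(0,1,-h_v)^T/R_z ,
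\]
and they form a basis of $R^\perp$. Below, $(h,n)$ stands for either of $(h_u,n_u)$ and $(h_v,n_v)$, and $b=B_\Omega^1$. Thus $\Lie_0h=n\cdot(R\times b+V)$.

\paragraph{Position and orientation.}
By (\ref{EqPos}), $R$ and $n$ are in $\K_2$. Since $\Lie_{A^2_j}\Lie_0h=n\cdot Oe_j$, the vectors $O^Tn_u$ and $O^Tn_v$ are in $\K_2$. So is their cross product $O^T(n_u\times n_v)$. Hence $O\in\K_2$.

\paragraph{Gyroscope biases and velocity.}
The commutator $\Lie_{\Omega^1_j}\Lie_0-\Lie_0\Lie_{\Omega^1_j}$ is a derivation, and it sends $R$ to
\[
(R\times e_j)\times b-(R\times b)\times e_j=(R\cdot b)\,e_j-R_j\,b .
\]
Applying it to $h$ shows that $(R\cdot b)\,n-(n\cdot b)\,R\in\K_2$. These two vectors determine $R\cdot b$, $n_u\cdot b$ and $n_v\cdot b$, so $b\in\K_2$. Then (\ref{EqGyro}) and (\ref{EqVel}) give $B_\Omega^2,V\in\K_3$.

\paragraph{Accelerometer biases.}
We have
\[
\Lie_0\Lie_0h=n\cdot(OB_A^2-B_A^1)+\Phi,
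\]
where $\Phi$ is a polynomial in $1/R_z$ and the entries of $R,V,b$. It follows that
\[
\Lie_{\Omega^2_j}\Lie_0\Lie_0h=e_j\cdot(B_A^2\times O^Tn).
\]
As $O^Tn_u$ and $O^Tn_v$ are independent, $B_A^2\in\K_3$.

Now $\Lie_0\Lie_0h+n\cdot B_A^1$ is a polynomial in $1/R_z$ and the entries of $R,V,O,b,B_A^2$. By (\ref{EqTable}), so is its image under $\Lie_{\Omega^1_y}$, and both therefore lie in $\K_3$. Consequently the scalar products of $B_A^1$ with $n_u$, $n_v$ and $\Lie_{\Omega^1_y}n_u$ lie in $\K_3$. These three vectors are in $\K_2$. They form a basis, because differentiating $n_u\cdot R=0$ gives
\[
(\Lie_{\Omega^1_y}n_u)\cdot R=-n_u\cdot(R\times e_y)=1+h_u^2\neq0 .
\]
Hence $B_A^1\in\K_3$. \qed

\end{document}
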